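# A SHORT PROOF OF ONLINE BOOTSTRAP VALIDITY WITH MOMENTUM AND PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the online multiplier bootstrap is valid for Polyak-Ruppert averages under fixed momentum or dynamic preconditioning, a result of Anonymous (2026). The existing proof linearizes four recursions and estimates their step-size, matrix, and momentum remainders separately. We replace these estimates by one identity, which telescopes the inverse step size and the inverse preconditioner simultaneously and has no boundary terms. It shows that the scores evaluated along a stable path sum to $o_p(\sqrt n)$. The usual expansion of an estimating equation then treats both algorithms, and both original and weighted paths, at once. Nonsmooth scores, biased oracles, finite-variance multipliers, and local assumptions are all retained. The same argument covers momentum combined with an evolving preconditioner, which need not be predictable.

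## 1 INTRODUCTION

Averaging the iterates of a stochastic approximation scheme gives an asymptotically normal estimator of a root $\theta_\star$ of a mean field $g$ (Ruppert, 1988; Polyak & Juditsky, 1992). The limiting covariance is $\mathrm V=\mathrm A^{-1}\mathrm Q\mathrm A^{-\mathsf T}$, where $\mathrm A=\nabla g(\theta_\star)$ and $\mathrm Q$ is the covariance of the score noise $\psi_t$ at the root. The online bootstrap estimates this law by running replicas whose scores are multiplied by random weights $W_t$ (Fang et al., 2018).

Anonymous (2026), cited below as OB, proves validity for two classes of algorithms: fixed momentum with a fixed preconditioner (OB Theorem 3.2), and dynamic preconditioning without momentum (OB Theorem 3.3). Both theorems assert the expansion

$$\sqrt n(\bar\theta_n-\theta_\star)=-\mathrm A^{-1}\frac1{\sqrt n}\sum_{t=1}^n w_t\psi_t+o_p(1),\tag{1}$$

with $w_t=1$ for the original path and $w_t=W_t$ for a replica, and deduce conditional consistency from it.

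The difficulty is to remove the algorithm's internal states from (1). Consider any update $\theta_t=\theta_{t-1}-\eta_t\mathrm P_tm_t$. Put $a_t=\eta_t^{-1}$ and $\mathrm K_t=\mathrm P_t^{-1}$, with $a_0=0$ and $\mathrm K_0=0$. Our proof rests on the identity

$$\sum_{t=1}^n m_t=\sum_{i,j=1}^n(a_i-a_{i-1})(\mathrm K_j-\mathrm K_{j-1})(\theta_{\max(i,j)-1}-\theta_n).\tag{2}$$

On a stable path, the last factor has size $O(\sqrt{\eta_i})$ for every $j$. The resulting bound therefore factors into a step-size sum and the total variation of $\mathrm K_t$.

This paper makes three contributions.

(i) We derive from (2) one explicit bound on the sum of the scores. It replaces every algorithm-specific remainder estimate in the proofs of OB Theorems 3.2 and 3.3.

(ii) We prove both theorems, under their original hypotheses, by a single linearization. The other three theorems in OB's main text follow in a few lines. The only central limit theorem we invoke is that of Lindeberg and Feller.

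(iii) The same proof allows momentum and a dynamic preconditioner together. OB Appendix B leaves this case open and anticipates a further summability condition on products of matrix increments and momentum states. Given the usual parameter rate, no such condition is needed.

### 1.1 Related work

Solving the update for the stochastic gradient and summing by parts is a standard approach to averaging (Moulines & Bach, 2011; Fort, 2015). An & Huo (2026a) apply it to unweighted preconditioned paths and identify the polynomial threshold for the matrix increments. OB extends their argument to replicas, and its proof is the only one we know at the present level of generality. Our proof belongs to this line of work. The score expansion, bias treatment, localization, and conditional limit argument follow OB. The simplification lies in the treatment of the algorithm.

For momentum, Tang et al. (2023) prove asymptotic equivalence with averaged SGD. Suvorikova et al. (2026) relate the average of any online method's query points to the empirical minimizer through the averaged gradient. For constant steps and momentum, they reduce that gradient to endpoint terms. An & Huo (2026b) also identify the averaged gradient as the remainder, but turn to an augmented state to handle a vanishing momentum gain. Wang et al. (2026) treat vanishing gains in sketched Newton methods by summing momentum differences by parts. These results concern unweighted paths.

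Two ingredients come from online learning. Expressing a gradient sum through increments of the inverse learning rate, with the iterates centered at the last one, underlies the equivalence of gradient descent and proximal follow-the-regularized-leader (McMahan, 2010). Identity (2) is a two-index form of that rearrangement. The square-root inequality in (11) below is familiar from adaptive regret bounds (Auer et al., 2002).

Section 2 sets up a common recursion, Section 3 states the results, and Section 4 concludes. Appendix A checks OB's hypotheses against ours and compares the arguments. Appendix B contains the proofs.

## 2 METHODOLOGY

### 2.1 Scores and multipliers

The dimension $d$ is fixed. We use Euclidean and operator norms and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\mathcal F_t$ be the data history. The score map at time $t$ is determined by $\mathcal F_t$ and has the form

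$$\widehat G_t(\theta)=g(\theta)+b_t(\theta)+\xi_t(\theta),\qquad g(\theta_\star)=0,\qquad \psi_t=\xi_t(\theta_\star).$$

The bias $b_t$ is determined by $\mathcal F_{t-1}$. The multipliers $W_t$ are i.i.d., have mean and variance one, and are independent of the data.

A *path* uses weights $w_t\equiv1$ (the original path) or $w_t=W_t$ (a replica). Its history $\mathcal H_t$ is $\mathcal F_t$ enlarged by all multipliers it has used through time $t$. As in OB, $\xi_t$ has conditional mean zero given $\mathcal H_{t-1}$, both at $\theta_\star$ and at the path's pre-update parameter. Also, $w_t$ is independent of $\mathcal H_{t-1}\vee\mathcal F_t$.

The symbols $\mathbb P$, $\mathbb E$, and $o_p$ refer to the joint law of data and multipliers. We write $\mathbb E^\star$ and $\mathcal L^\star$ for expectation and law given $\mathcal F_n$. The distance $d_{\mathrm{BL}}$ between laws is defined by 1-Lipschitz test functions bounded by one.

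### 2.2 Momentum and preconditioning

Fix $\beta\in[0,1)$ and $\eta_t=\eta_1t^{-\alpha}$, with $\eta_1>0$ and $1/2<\alpha<1$. From $\mathcal H_0$-measurable initial states, a path evolves by

$$Y_t=w_t\widehat G_t(\theta_{t-1}),\qquad m_t=\beta m_{t-1}+(1-\beta)Y_t,\qquad \theta_t=\theta_{t-1}-\eta_t\mathrm P_tm_t,\tag{3}$$

where $\mathrm P_t=\mathrm K_t^{-1}$ is invertible and $\mathcal H_t$-measurable. Put $e_t=\theta_t-\theta_\star$ and $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$. When two paths appear together, a superscript $\star$ marks the replica.

OB's first class has constant $\mathrm P_t$ and $b_t=0$, and its second has $\beta=0$. A *frozen* replica uses the original path's preconditioners. A *joint* replica computes its own from symmetric weighted curvature observations $\widehat{\mathrm H}_t$:

$$\mathrm K_{t+1}=\Pi\{\mathrm K_t+\lambda_t(\widehat{\mathrm H}_t-\mathrm K_t)\},\qquad \mathrm K_1\in\mathcal S.\tag{4}$$

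Here $\lambda_t>0$ is deterministic, $\mathcal S$ is the set of symmetric matrices with spectrum in $[\ell,u]\subset(0,\infty)$, and $\Pi$ is the Frobenius projection onto $\mathcal S$.

## 3 THEORETICAL RESULTS

**Conditions.** The first assumption concerns only the scores at the target.

**Assumption 3.1.** *For a positive-semidefinite $\mathrm Q$ and every $\varepsilon>0$,*

$$\begin{gathered}\frac1n\sum_{t=1}^n\psi_t\psi_t^{\mathsf T}\xrightarrow{p}\mathrm Q,\qquad \frac1{\sqrt n}\sum_{t=1}^n\psi_t\Longrightarrow N(0,\mathrm Q),\\ L_n(\varepsilon):=\frac1n\sum_{t=1}^n\mathbb E^\star\big[\|(W_t-1)\psi_t\|^2\,\mathbf 1\{\|(W_t-1)\psi_t\|>\varepsilon\sqrt n\}\big]\xrightarrow{p}0.\end{gathered}\tag{5}$$

*In addition,*

$$\sum_{t=1}^nb_t(\theta_\star)=o_p(\sqrt n),\qquad \sum_{t=1}^n\|b_t(\theta_\star)\|^2=o_p(n).\tag{6}$$

Fix a nonsingular $\mathrm A$ and exponents $\chi\in(0,2]$ and $\nu\in(0,1]$ with $\alpha(1+\nu)>1$. Along a path, write

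$$r_t=g(\theta_{t-1})-\mathrm Ae_{t-1},\qquad \Delta\xi_t=\xi_t(\theta_{t-1})-\psi_t,\qquad \Delta b_t=b_t(\theta_{t-1})-b_t(\theta_\star).$$

**Definition 3.2.** A path is *regular* if there are a constant $C$ and a deterministic sequence $\delta_k\to0$ such that the following hold for all $t,k\ge1$.

(R1) *Stability.* $\|e_{t-1}\|_{L^2}\le C\sqrt{\eta_t}$ and $\mathbb E\|m_0\|\le C$.

(R2) *Variation.* $\|\mathrm K_1\|_{L^2}\le C$ and $\sum_{s=1}^{k-1}s^{\alpha/2}\|\mathrm K_{s+1}-\mathrm K_s\|_{L^2}\le\delta_k\sqrt k$.

(R3) *Score regularity.* $\|r_t\|\le C\|e_{t-1}\|^{1+\nu}$, $\ \mathbb E\|\Delta\xi_t\|^2\le C\,\mathbb E\|e_{t-1}\|^\chi$, and $\sum_{s=1}^k\mathbb E\|\Delta b_s\|\le\delta_k\sqrt k$.

A path is *locally regular* if there are regular paths $\theta^{[n]}$, with common $C$ and $(\delta_k)$, and deterministic $k_n=o(\sqrt n)$ such that

$$\mathbb P(\theta_t^{[n]}=\theta_t\text{ for all }k_n<t\le n)\to1,\qquad \sup_n\max_{t\le k_n}\mathbb E\|\theta_t^{[n]}-\theta_t\|<\infty.\tag{7}$$

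These auxiliary paths may have their own score maps and preconditioners, but they keep the same $w_t$, $\mathrm A$, $\psi_t$, and $b_t(\theta_\star)$.

Every regular path is locally regular. Appendix A.1 shows that OB's hypotheses, global or local, imply Assumption 3.1 and local regularity.

**Score sums.** The next proposition is the only place where the momentum and parameter updates are used. Let $v_n=\sum_{j=1}^n\|\mathrm K_j-\mathrm K_{j-1}\|_{L^2}$, with $\mathrm K_0=0$.

**Proposition 3.3.** *Under (R1) and (R2),*

$$(1-\beta)\,\mathbb E\Big\|\sum_{t=1}^nY_t\Big\|\le\frac{8Cv_n}{\sqrt{\eta_n}}+C=o(\sqrt n),\tag{8}$$

*uniformly over paths with the same $C$ and $(\delta_k)$.*

Thus the path nearly solves the equation $\sum_tw_t\widehat G_t(\theta_{t-1})=0$. Neither $\beta$ nor $\mathrm P_t$ appears in this equation, and its linearization involves the iterates only through their average.

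**Bootstrap validity.**

**Theorem 3.4.** *Under Assumption 3.1, every locally regular path satisfies (1). If the original path and a replica are both locally regular, then $T_n=\sqrt n(\bar\theta_n^\star-\bar\theta_n)$ satisfies*

$$d_{\mathrm{BL}}\big[\mathcal L^\star(T_n),N(0,\mathrm V)\big]\xrightarrow{p}0,\qquad d_{\mathrm{BL}}\big[\mathcal L^\star(T_n),\mathcal L\{\sqrt n(\bar\theta_n-\theta_\star)\}\big]\xrightarrow{p}0.\tag{9}$$

A constant $\mathrm P_t$ gives OB Theorem 3.2, and $\beta=0$ gives OB Theorem 3.3.

**Several replicas.**

**Corollary 3.5.** *Suppose Assumption 3.1 holds and all paths below are locally regular.*

*(a) For two replicas with the same multipliers $W_t$, such as a frozen and a joint replica, the difference of their averages is $o_p(n^{-1/2})$, both jointly and conditionally in probability.*

*(b) For a fixed number $B$ of conditionally independent replicas, the vectors $\sqrt n(\bar\theta_n-\theta_\star),T_n^{(1)},\dots,T_n^{(B)}$ converge jointly to $B+1$ independent $N(0,\mathrm V)$ vectors.*

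Part (b) is the premise of the fixed-replica calibrations of Lam (2022) and Lam & Wang (2026).

## 4 CONCLUDING REMARKS

Momentum and preconditioning disappear from the first-order law for the same reason: on a stable path, the scores sum to $o_p(\sqrt n)$. Identity (2) proves this without using any independence or martingale property of the scores, so bootstrap weights cause no extra work at that stage.

The rate (R1) remains a hypothesis, as it is in OB's main theorems. We do not prove stability of the combined recursion. Our result shows that, once stability is verified, the existing score and variation conditions suffice for inference.

## AI USE STATEMENT

The text and proofs were produced by an AI system. They have not been formally verified.

## A ADDITIONAL DISCUSSION

### A.1 Assumptions

We check that no hypothesis has been added. Condition (5) is OB Assumption C.1. For both classes, OB assumes $\mathbb E\|e_t\|^2=O(\eta_t)$ and finite initial second moments on both paths. This gives (R1), since $\eta_{t-1}\le2\eta_t$ for $t\ge2$.

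*Fixed momentum (OB Assumption C.3).* Here $\mathrm K_t$ is constant and $b_t=0$, so (R2) and all bias conditions are trivial. The bound on $r_t$ is (M1). The bound on $\Delta\xi_t$ follows from (M2) by conditioning on $\mathcal H_{t-1}$, because the new observation is independent of that history.

*Dynamic preconditioning (OB Assumptions C.6 and C.7).* Take $\beta=0$ and $m_0=0$. Conditions (D1) to (D3) give (R3) and (6). Assumption C.7 imposes (R2), in Frobenius norm, on $\mathrm M_t=(\mathrm P_t\mathrm A)^{-1}$. It passes to $\mathrm K_t=\mathrm A\mathrm M_t$ at the cost of a factor $\|\mathrm A\|$.

*Local hypotheses.* The local branches of (M4) and (D4) provide auxiliary paths that satisfy the preceding conditions uniformly in $n$ and have the same target innovations and bias. Their agreement and initial second-moment conditions imply (7).

*Joint curvature (OB Theorem 3.4).* For the joint replica, OB instead assumes $\sum_{t<n}t^{\alpha/2}\lambda_t(1+\|\widehat{\mathrm H}_t\|_{L^2})=o(\sqrt n)$. The projection in (4) is nonexpansive and fixes $\mathrm K_t$, so

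$$\|\mathrm K_{t+1}-\mathrm K_t\|\le\lambda_t\|\widehat{\mathrm H}_t-\mathrm K_t\|_{\mathrm F}\le\sqrt d\,\lambda_t(\|\widehat{\mathrm H}_t\|+u).$$

Hence (R2) holds, and OB Theorem 3.4 follows from (9) and Corollary 3.5(a).

The deductions of (9) and Corollary 3.5(b) below use only (1) and (5). They are unchanged for a triangular array $\psi_{nt}$, so they also prove OB Theorems 3.1 and 3.5.

### A.2 Proof-level comparison

| Task | OB | This paper |
|---|---|---|
| Step size and preconditioner | Lemmas C.29 and C.30: three summations by parts, with seven terms bounded separately | Identity (2), bounded as one term, and a dyadic sum |
| Momentum | A separate estimate of the endpoint $m_n$ | The same bound at times $n$ and $n-1$ |
| Linearization | Two classes, with two paths each | Once |
| Localization | Once for each class | Once |

Ordinary summation by parts produces increments of the product $a_t\mathrm K_t$, as well as boundary terms. These contain $\mathrm K_t$ itself, whose size must then be controlled. An & Huo (2026a, Theorem 3.4) assume that it is bounded. OB derives a growth bound and inserts it into two further estimates. In (2), only increments occur and every summand has the same form.

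Two facts used below have counterparts in OB. Equation (12) is a rearrangement of OB's momentum identity (109), and the order of $v_n$ appears as OB equation (110). Both are proved here.

## B PROOFS

We use the Lindeberg-Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $n$, let $X_{n1},\dots,X_{nn}$ be independent, centered, square-integrable random vectors. Suppose that $\sum_t\mathrm{Cov}(X_{nt})\to\mathrm Q$ and that $\sum_t\mathbb E[\|X_{nt}\|^2\mathbf 1\{\|X_{nt}\|>\varepsilon\}]\to0$ for every $\varepsilon>0$. Then $\sum_tX_{nt}\Longrightarrow N(0,\mathrm Q)$.

***Proof of Proposition 3.3.*** Let $S_n=\sum_{t=1}^nm_t$, with $S_0=0$. Recall that $a_t=\eta_t^{-1}$ is increasing and $a_0=0$.

*Step 1: double telescoping.* By (3),

$$m_t=a_t\mathrm K_t(e_{t-1}-e_t)=\sum_{i,j=1}^t(a_i-a_{i-1})(\mathrm K_j-\mathrm K_{j-1})(e_{t-1}-e_t).$$

Sum over $t\le n$. For fixed $(i,j)$, the index $t$ runs from $\max(i,j)$ to $n$, and the last factor telescopes to $e_{\max(i,j)-1}-e_n$. This proves (2). By (R1), that difference has $L^2$ norm at most $2C/\sqrt{a_i}$. Cauchy-Schwarz gives

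$$\mathbb E\|S_n\|\le2Cv_n\sum_{i=1}^n\frac{a_i-a_{i-1}}{\sqrt{a_i}}\le4Cv_n\sqrt{a_n},\tag{10}$$

where the second inequality follows by summing

$$\frac{a_i-a_{i-1}}{\sqrt{a_i}}\le2\big(\sqrt{a_i}-\sqrt{a_{i-1}}\big).\tag{11}$$

*Step 2: momentum.* Summing $(1-\beta)Y_t=m_t-\beta m_{t-1}$ gives

$$(1-\beta)\sum_{t=1}^nY_t=S_n-\beta S_{n-1}-\beta m_0.\tag{12}$$

The right side of (10) is nondecreasing in $n$, so the inequality in (8) follows.

*Step 3: variation.* By (R2), the terms $\|\mathrm K_{s+1}-\mathrm K_s\|_{L^2}$ with $2^j\le s<2^{j+1}$ sum to at most $2^{-j\alpha/2}\,2^{(j+1)/2}\delta_{2^{j+1}}$. Therefore

$$v_n\le C+\sqrt2\sum_{0\le j\le\log_2n}2^{j(1-\alpha)/2}\,\delta_{2^{j+1}}=o\big(n^{(1-\alpha)/2}\big),$$

because the weights grow geometrically and $\delta_k\to0$. Thus $v_n/\sqrt{\eta_n}=o(\sqrt n)$, with the stated uniformity. □

***Proof of Theorem 3.4.***

*Step 1: linearization.* First take a regular path. The definitions give

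$$Y_t=\mathrm Ae_{t-1}+w_t\widehat G_t(\theta_\star)+D_t+w_t(r_t+\Delta b_t),\qquad D_t=w_t\Delta\xi_t+(w_t-1)\mathrm Ae_{t-1}.$$

Summing over $t$, we obtain

$$n\mathrm A(\bar\theta_n-\theta_\star)+\sum_{t=1}^nw_t\widehat G_t(\theta_\star)=\sum_{t=1}^nY_t-\sum_{t=1}^nD_t-\sum_{t=1}^nw_t(r_t+\Delta b_t)+\mathrm A(e_n-e_0).\tag{13}$$

We show that the right side is $o(\sqrt n)$ in $L^1$. Proposition 3.3 handles the first term, and (R1) handles the last.

The weight $w_t$ is independent of $\mathcal H_{t-1}\vee\mathcal F_t$, with $\mathbb Ew_t=1$ and $\mathbb Ew_t^2\le2$. Hence the $D_t$ are martingale differences for $(\mathcal H_t)$. By (R1) and Jensen's inequality, $\mathbb E\|e_{t-1}\|^p\le C^p\eta_t^{p/2}$ for $0<p\le2$. Orthogonality and (R3) now give, for a constant $C'$,

$$\mathbb E\Big\|\sum_{t=1}^nD_t\Big\|^2\le C'\sum_{t=1}^n\big(\eta_t^{\chi/2}+\eta_t\big)=o(n).$$

Likewise, since $\alpha(1+\nu)>1$,

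$$\sum_{t=1}^n\mathbb E\|w_t(r_t+\Delta b_t)\|\le C'\sum_{t=1}^n\eta_t^{(1+\nu)/2}+\delta_n\sqrt{2n}=o(\sqrt n).$$

*Step 2: localization.* These bounds are uniform over paths with the same $C$ and $(\delta_k)$. For a locally regular path, they therefore apply to $\theta^{[n]}$ at time $n$. On the event in (7),

$$n\|\bar\theta_n-\bar\theta_n^{[n]}\|\le\sum_{t\le k_n}\|\theta_t-\theta_t^{[n]}\|,$$

and the sum has mean $O(k_n)=o(\sqrt n)$. So the left side of (13) is $o_p(\sqrt n)$ for every locally regular path.

*Step 3: target bias.* We have $\widehat G_t(\theta_\star)=\psi_t+b_t(\theta_\star)$. By (6), $\sum_{t\le n}b_t(\theta_\star)=o_p(\sqrt n)$ and

$$\mathbb E^\star\Big\|\sum_{t=1}^n(w_t-1)b_t(\theta_\star)\Big\|^2\le\sum_{t=1}^n\|b_t(\theta_\star)\|^2=o_p(n).$$

Conditional Chebyshev and bounded convergence give $\sum_{t\le n}w_tb_t(\theta_\star)=o_p(\sqrt n)$. Multiplying the left side of (13) by $n^{-1/2}\mathrm A^{-1}$ proves (1).

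*Step 4: conditional law.* Subtracting the two instances of (1) gives $T_n=U_n+o_p(1)$, where

$$U_n=-\mathrm A^{-1}\frac1{\sqrt n}\sum_{t=1}^n(W_t-1)\psi_t.$$

The distance $d_{\mathrm{BL}}[\mathcal L^\star(T_n),\mathcal L^\star(U_n)]$ is at most $\mathbb E^\star\min(2,\|T_n-U_n\|)$, whose mean tends to zero.

Every subsequence has a further subsequence along which, almost surely, $n^{-1}\sum_t\psi_t\psi_t^{\mathsf T}\to\mathrm Q$ and $L_n(1/j)\to0$ for all integers $j\ge1$. Along it, apply Lindeberg-Feller with the data held fixed to $X_{nt}=n^{-1/2}(W_t-1)\psi_t$. This gives $d_{\mathrm{BL}}[\mathcal L^\star(U_n),N(0,\mathrm V)]\to0$ almost surely along that subsequence, and hence in probability along the full sequence. The first limit in (9) follows.

Finally, (1) and (5) give $\sqrt n(\bar\theta_n-\theta_\star)\Longrightarrow N(0,\mathrm V)$ for the original path. The triangle inequality yields the second limit. □

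***Proof of Corollary 3.5.*** In (a), the leading terms of (1) coincide. The difference $R_n$ of the averages, scaled by $\sqrt n$, is therefore $o_p(1)$. Then $\mathbb E^\star\min(1,\|R_n\|)$ has mean tending to zero, which proves the conditional statement.

For (b), let $\phi$ be the characteristic function of $N(0,\mathrm V)$ and put $T_n^{(0)}=\sqrt n(\bar\theta_n-\theta_\star)$. For $z_0,\dots,z_B\in\mathbb R^d$, conditional independence gives

$$\mathbb E\prod_{b=0}^B\exp(\mathrm iz_b^{\mathsf T}T_n^{(b)})=\mathbb E\Big[\exp(\mathrm iz_0^{\mathsf T}T_n^{(0)})\prod_{b=1}^B\mathbb E^\star\exp(\mathrm iz_b^{\mathsf T}T_n^{(b)})\Big].$$

By (9), each conditional factor converges in probability to $\phi(z_b)$, and all factors are bounded by one. Since $T_n^{(0)}\Longrightarrow N(0,\mathrm V)$, the expression tends to $\prod_{b=0}^B\phi(z_b)$. The joint limit follows from Lévy's continuity theorem. □
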